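# Nearly Optimal Sketching Algorithms for Low-Rank Tucker Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Yu, Qi and Cai combined two-sided sketching with the sequentially truncated higher-order SVD. For a tensor of order $N$, their bound on the expected squared error is at least $N$ times the optimum, whatever the sketch sizes and the number of power iterations. This paper shows that oversampled sketches of the same kind, followed by an optimal truncation of the reduced tensor, achieve the factor $1+\varepsilon$ at the prescribed rank $\mathbf r=(r_1,\dots,r_N)$. No spectral gap or power iteration is needed. One pass over one unfolding suffices, with sketch size $O(\min\{r_1\varepsilon^{-2},\ \|\mathbf r\|_2\,\varepsilon^{-1}\log(N/\varepsilon)\})$. A lower bound for arbitrary test matrices and reconstruction rules shows that this size is optimal in general, up to the logarithm. The error bound also covers approximate truncation and the sketching of all modes.

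## 1 Introduction

Images, videos and simulation outputs are often stored as large tensors that are close to having low multilinear rank. For $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ and a target rank $\mathbf r=(r_1,\dots,r_N)$, the Tucker approximation problem is

$$
\min_{\mathcal T}\|\mathcal X-\mathcal T\|_F^2\quad\text{subject to}\quad \operatorname{rank}(T_{(n)})\le r_n,\quad n=1,\dots,N, \tag{1}
$$

where $T_{(n)}$ is the mode-$n$ unfolding. We write $\hat{\mathcal X}_{\rm opt}$ for a minimizer.

Problem (1) is NP-hard [1]. The truncated higher-order SVD (THOSVD) [2] and its sequential version (STHOSVD) [3] solve it within a factor $N$. Fahrbach and Ghadiri [4] proved that this factor is tight for both methods and for higher-order orthogonal iteration.

Randomization reduces the cost of these methods and the number of passes over the data. Minster et al. [5] inserted the randomized SVD [6] into THOSVD and STHOSVD. Dong et al. [7] used the two-sided sketch of [8, 9] instead, which gave the algorithms Sketch-STHOSVD and sub-Sketch-STHOSVD. Other one-pass methods are due to Sun et al. [10], Haselby et al. [11], and Bucci and Hashemi [12]. Sun et al. already proposed oversampling and then truncating the core optimally. None of these analyses gives a worst-case factor tending to one.

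A factor $1+\varepsilon$ was obtained by Song et al. [13, Theorem L.2] for third-order tensors; see also [14] for higher orders. Song et al. sketch every unfolding, apply further sketches of size polynomial in the rank and $1/\varepsilon$, and solve the reduced problem in exponential time. For the two-sided sketch of a matrix, the bound recorded by Chen et al. [15] for the rank-$r$ truncation uses $O(r/\varepsilon)$ columns and $O(r/\varepsilon^3)$ rows. Epperly and Webber [16] showed that the untruncated approximation needs a total size of order $r/\varepsilon^2$.

This paper makes three contributions. Firstly, we prove that a two-sided sketch of a single unfolding, of size nearly linear in $1/\varepsilon$, determines a $(1+\varepsilon)$-optimal solution of (1) with no increase in rank. Secondly, we prove this within one theorem that allows any number of sketched modes, any number of power iterations and any approximate solver for the reduced problem. It improves the main bound of [7]. Thirdly, we prove a lower bound that matches the single-mode result up to a logarithm. It shows that the necessary sketch size depends on the ranks of the unsketched modes as well.

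Section 2 fixes notation and recalls the earlier algorithms. Section 3 gives the algorithm and its error bound, and Section 4 gives the lower bound. Section 5 concludes. The upper bound is proved in the Appendix.

## 2 Preliminary

### 2.1 Notations and basic operations

Throughout, $N\ge2$ and every $r_n\ge1$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Table 1 lists the other symbols.

**Table 1.** Symbols.

| Symbol | Meaning |
|---|---|
| $\times_n$, $\circ$ | mode-$n$ product, outer product |
| $\langle\cdot,\cdot\rangle$ | Frobenius inner product |
| $\sigma_i(A)$, $A^\dagger$ | $i$th largest singular value, pseudo-inverse |
| $\Vert A\Vert_2$ | spectral norm |
| $\Vert\mathbf r\Vert$ | $(r_1^2+\dots+r_N^2)^{1/2}$ |
| $f(s,t)$ | $s/(t-s-1)$ |
| $\mathbb M$ | tensors of multilinear rank at most $\mathbf r$, of the size given by the context |

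The set $\mathbb M$ is closed, and mode products map it into $\mathbb M$.

**Definition 1 (Optimal error and excess).** For a tensor $\mathcal B$ and $\mathcal T\in\mathbb M$, let

$$
L(\mathcal B)=\min_{\mathcal T'\in\mathbb M}\|\mathcal B-\mathcal T'\|_F,\qquad e_{\mathcal B}(\mathcal T)=\|\mathcal B-\mathcal T\|_F^2-L(\mathcal B)^2\ge0 .
$$

**Definition 2 (Gain).** Let $g(\mathcal B,\mathcal T)=2\langle\mathcal B,\mathcal T\rangle-\|\mathcal T\|_F^2$ and $\varphi(\mathcal B)=\max_{\mathcal T\in\mathbb M}g(\mathcal B,\mathcal T)$.

Thus $\varphi(\mathcal B)=\|\mathcal B\|_F^2-L(\mathcal B)^2$ and $e_{\mathcal B}(\mathcal T)=\varphi(\mathcal B)-g(\mathcal B,\mathcal T)$. Also, $\varphi(\mathcal B)$ is the maximum of $\|\mathcal B\times_1P_1\cdots\times_NP_N\|_F^2$ over orthogonal projectors $P_n$ of rank at most $r_n$.

### 2.2 Sequentially truncated higher-order SVD

STHOSVD visits the modes in turn and projects mode $n$ of the current tensor onto its $r_n$ leading left singular vectors.

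**Theorem 1 ([3], Theorem 6.5).** The output $\hat{\mathcal X}\in\mathbb M$ of STHOSVD satisfies $\|\mathcal X-\hat{\mathcal X}\|_F^2\le N\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F^2$.

### 2.3 Two-sided sketching with subspace power iteration

Dong et al. replace each SVD in STHOSVD by the following procedure with $k=r_n$.

> **Algorithm 1: sub-Sketch** [7, 9]
>
> **Require:** matrix $A$, sketch sizes $k,l$, integer $q\ge0$
>
> **Ensure:** approximation $QZ$ of $A$
>
> 1. Draw independent standard normal matrices $\Omega$ with $k$ columns and $\Psi$ with $l$ rows.
> 2. From $A$ and $\Omega$, compute $Q$ with $k$ orthonormal columns whose range contains that of $(AA^\top)^qA\Omega$.
> 3. $Z\gets(\Psi Q)^\dagger(\Psi A)$.

For $q=0$ it reads $A$ once. The implementation in [7] also orthonormalizes the test matrices. We keep them Gaussian, as the analysis in [7] does.

With $\varpi_r$ a ratio of consecutive singular values, Theorem 5 of [7] states the bound

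$$
\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le\sum_{n=1}^N\bigl(1+f(r_n,l_n)\bigr)\min_{\varrho_n<r_n-1}\bigl(1+f(\varrho_n,r_n)\varpi_r^{4q}\bigr)\,\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F^2. \tag{2}
$$

The factor in (2) always exceeds $N$. Its derivation replaces the singular value tail after index $\varrho_n$ by the smaller tail after index $r_n$, and treats step 3 as an orthogonal projection. We could not justify these steps, so we use (2) only for comparison.

## 3 Sketching algorithm with deferred truncation

Algorithm 2 sketches the first $m$ modes with $k_n>r_n$ and imposes the target rank only at the end. An *$\alpha$-solver*, for $\alpha\ge1$, is a procedure that maps each tensor $\mathcal G$ to some $\mathcal T\in\mathbb M$ with $\|\mathcal G-\mathcal T\|_F^2\le\alpha L(\mathcal G)^2$. Exact minimization has $\alpha=1$, and STHOSVD has $\alpha=N$ by Theorem 1.

> **Algorithm 2: Sketching with deferred truncation**
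>
> **Require:** tensor $\mathcal X$, target rank $\mathbf r$, integers $1\le m\le N$ and $q\ge0$, sketch sizes $k_n,l_n$ for $n\le m$, an $\alpha$-solver
>
> **Ensure:** Tucker approximation $\hat{\mathcal X}\in\mathbb M$
>
> 1. $\mathcal G_0\gets\mathcal X$.
> 2. For $n=1,\dots,m$, compute $(Q_n,Z_n)\gets$ **sub-Sketch**$((\mathcal G_{n-1})_{(n)},k_n,l_n,q)$ with fresh test matrices, and let $\mathcal G_n$ be the tensor with mode-$n$ unfolding $Z_n$.
> 3. Apply the solver to $\mathcal G_m$ to obtain $\mathcal T\in\mathbb M$.
> 4. $\hat{\mathcal X}\gets\mathcal T\times_1Q_1\cdots\times_mQ_m$.

A mode with $k_n\ge I_n$ is left unchanged, with $Q_n=I$. For $m=N$, step 2 is the algorithm of [7] run at rank $(k_1,\dots,k_N)$ and has the same arithmetic cost. Only the first sketch accesses $\mathcal X$.

**Theorem 2.** Suppose that $l_n\ge2k_n+1$ for $n\le m$, and that

$$
\mu:=\sum_{n=1}^m\sqrt{\frac{r_n}{k_n}}\le\frac12 .
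$$

Define

$$
\varepsilon_n=\min\left\{\sqrt{\frac{r_n}{k_n}},\ \ \frac{\|\mathbf r\|}{k_n}\log\Bigl(N+\frac{k_n}{\|\mathbf r\|}\Bigr)\right\}.
$$

Then, for every tensor $\mathcal X$ and every $q\ge0$, the output of Algorithm 2 satisfies

$$
\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le\left[\alpha+C\Bigl(\sum_{n=1}^m\varepsilon_n+\alpha\mu^2+\mu\sqrt{\alpha-1}\Bigr)\right]\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F^2, \tag{3}
$$

where $C$ is an absolute constant.

The proof is in the Appendix. Substituting sketch sizes in (3) gives the following cases.

**Corollary 1.** Let $0<\varepsilon\le1$ and $l_n=2k_n+1$. The following statements hold for every $q\ge0$, and hence with one pass over $\mathcal X$.

(a) If $m=1$ and $\alpha=1$, the factor in (3) is at most $1+\varepsilon$ when

$$
k_1\ge C\min\left\{\frac{r_1}{\varepsilon^2},\ \frac{\|\mathbf r\|}{\varepsilon}\log\frac N\varepsilon\right\}.
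$$

(b) If $m=N$ and $\alpha=1$, the factor is at most $1+\varepsilon$ when $k_n\ge C\varepsilon^{-1}\bigl(N^2r_n+N\|\mathbf r\|\log(N/\varepsilon)\bigr)$ for all $n$.

(c) If $m=1$ and the solver is STHOSVD, the factor is at most $(1+\varepsilon)N$ when $k_1\ge Cr_1\bigl(\varepsilon^{-1}+N^{-1}\varepsilon^{-2}\bigr)$.

Cases (a) and (b) remove the factor $N$ from (2). They require a global solution of the reduced problem, for which we claim no polynomial running time. In case (b) that problem has size at most $k_1\times\dots\times k_N$, independent of the dimensions of $\mathcal X$. Case (c) runs in polynomial time.

The main difficulty is that, with $l_n=2k_n+1$, the error caused by $\Psi$ can be as large in Frobenius norm as the optimal error. Moreover, (1) can have many well-separated minimizers, and this error decides which one is chosen. The proof shows that the set of nearly optimal tensors nevertheless has small covering numbers. They are controlled by $\|\mathbf r\|^2$, rather than by the dimensions $I_n$ or the core size $r_1\cdots r_N$.

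## 4 Lower bound for one-pass sketching

The next theorem shows that both terms in Corollary 1(a) are necessary, apart from the logarithm. It uses rank vectors whose entries agree within a factor of two.

**Theorem 3.** Let $N\ge3$, $\rho\ge1$ and $s\ge2\rho$ be integers, and let $\mathbf r=(2\rho,2\rho+1,\rho+1,\dots,\rho+1)$. There are dimensions $I_1,\dots,I_N$ with the following property.

Let $\Omega$ have $s$ columns and $\Psi$ have $s$ rows, with any joint distribution that does not depend on $\mathcal X$. Let $\hat{\mathcal X}\in\mathbb M$ be any randomized function of $(\Omega,\Psi,X_{(1)}\Omega,\Psi X_{(1)})$. If $\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le(1+\varepsilon)L(\mathcal X)^2$ for every $\mathcal X$ of this size, then

$$
\varepsilon\ge c\,\min\left\{\sqrt{\frac{r_1}{s}},\ \frac{\|\mathbf r\|}{s}\right\}.
$$

*Proof.* We use the standard method of averaging over a random input. The input has nearly tied singular values in each mode $n\ge3$, and the ties are broken by noise that the sketch barely sees.

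**The input.** Put

$$
d=2\rho,\quad M=N-2,\quad I_1=2^{10}s,\quad D=\max\{d,\lceil I_1/M\rceil\},\quad p=MD,\quad\gamma^2=\frac d{I_1D}.
$$

Then $D\le I_1\le p$. Let $U=[u_1,\dots,u_d]\in\mathbb R^{I_1\times d}$ and $V_3,\dots,V_N\in\mathbb R^{D\times d}$ be uniformly random matrices with orthonormal columns. Let $G=[G_3,\dots,G_N]\in\mathbb R^{I_1\times p}$ be standard normal. All these matrices are independent. Set

$$
A_n=UV_n^\top+\gamma G_n,\qquad A=[A_3,\dots,A_N].
$$

Give mode 2 the orthonormal basis $y_0,\dots,y_d$, and each mode $n\ge3$ the orthonormal basis $z_0,\dots,z_D$. For $t>0$, let $\mathcal X=t\mathcal S+\mathcal A(A)$, where

$$
\mathcal S=\sum_{a=1}^du_a\circ y_a\circ z_0\circ\dots\circ z_0,
$$

$$
\mathcal A(A)=\sum_{n=3}^N\sum_{i=1}^DA_n(:,i)\circ y_0\circ z_0\circ\dots\circ\underbrace{z_i}_{\text{mode }n}\circ\dots\circ z_0 .
$$

Since $t\mathcal S\in\mathbb M$,

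$$
\mathbb E L(\mathcal X)^2\le\mathbb E\|A\|_F^2=4M\rho. \tag{4}
$$

**What the sketch reveals.** The nonzero columns of $X_{(1)}$ are those of $tU$ and $A$. Let $P_\Psi$ project onto the row space of $\Psi$. Let $P_\Omega$ project onto the column space of the $p\times s$ submatrix of $\Omega$ that multiplies $A$.

Condition on $U$, the $V_n$, $\Omega$, $\Psi$, $GP_\Omega$, $P_\Psi G$ and the internal randomness of the algorithm. These data determine $\hat{\mathcal X}$. The conditional mean of $G$ is

$$
\bar G=GP_\Omega+P_\Psi G(I-P_\Omega).
$$

Define $\bar A$ and $\bar{\mathcal X}$ by replacing $G$ with $\bar G$. The conditional mean of $g(\mathcal X,\hat{\mathcal X})$ is $g(\bar{\mathcal X},\hat{\mathcal X})\le\varphi(\bar{\mathcal X})$. Therefore

$$
\mathbb E\,e_{\mathcal X}(\hat{\mathcal X})\ge\mathbb E\varphi(\mathcal X)-\mathbb E\varphi(\bar{\mathcal X}). \tag{5}
$$

Both projectors have rank at most $s$. Also $\mathbb EUU^\top=(d/I_1)I$ and $\mathbb EV_nV_n^\top=(d/D)I$. Given $U$, the $V_n$, $\Omega$ and $\Psi$, the two terms of $\bar G$ are independent and centered. It follows that

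$$
\begin{aligned}
\sum_n\mathbb E\|U^\top\bar G_nV_n\|_F^2&\le d\,\frac{ds}D+\frac{ds}{I_1}Md\le2^{-9}Md^2,\\
\mathbb E\|U^\top\bar G\|_F^2&\le ds+\frac{ds}{I_1}p\le2^{-9}dp .
\end{aligned} \tag{6}
$$

**The optimal gain.** Mode 2 needs no truncation, and $\mathcal S$ and $\mathcal A(A)$ occupy different slices of it. Hence

$$
\varphi(\mathcal X)-dt^2=\max_{\mathbf P}\bigl\{\|\mathbf P\mathcal A(A)\|_F^2-t^2\|\mathcal S-\mathbf P\mathcal S\|_F^2\bigr\}, \tag{7}
$$

where $\mathbf P$ applies an orthogonal projector $P_n$ of rank $r_n$ in each mode $n\ne2$.

The equality $\mathbf P\mathcal S=\mathcal S$ holds exactly when $P_1=UU^\top$ and $P_nz_0=z_0$ for $n\ge3$. The maximum over these $\mathbf P$ is

$$
h(A)=\sum_{n=3}^N\psi(U^\top A_nA_n^\top U),
$$

where $\psi$ is the sum of the $\rho$ largest eigenvalues. By compactness, (7) decreases to $h(A)$ as $t\to\infty$, and it always lies in $[0,\|A\|_F^2]$. The same holds for $\bar A$. By dominated convergence, the right side of (5) tends to $\mathbb Eh(A)-\mathbb Eh(\bar A)$.

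The matrix $\Gamma_n=U^\top G_nV_n$ is $d\times d$ standard normal, and

$$
U^\top A_nA_n^\top U=I+\gamma(\Gamma_n+\Gamma_n^\top)+\gamma^2U^\top G_nG_n^\top U. \tag{8}
$$

Split $S=\Gamma_n+\Gamma_n^\top$ into $\rho\times\rho$ blocks. Testing $\psi$ on the subspaces $\{(x,Ox):x\in\mathbb R^\rho\}$ with $O$ orthogonal gives

$$
\psi(S)\ge\tfrac12\operatorname{tr}S+\max_O\operatorname{tr}(OS_{12}).
$$

The matrix $S_{12}/\sqrt2$ is standard normal. The diagonal entries of its triangular QR factor have laws $\chi_\rho,\dots,\chi_1$, and $\mathbb E\chi_j\ge\sqrt{2j/\pi}$. Thus $\mathbb E\psi(S)\ge\frac2{\sqrt\pi}\sum_{j\le\rho}\sqrt j\ge\frac34\rho^{3/2}$, and

$$
\mathbb Eh(A)\ge M\rho+\tfrac34\gamma M\rho^{3/2}.
$$

The analogue of (8) for $\bar A$ gives

$$
h(\bar A)\le M\rho+2\gamma\sqrt\rho\sum_n\|U^\top\bar G_nV_n\|_F+\gamma^2\|U^\top\bar G\|_F^2 .
$$

By (6), the Cauchy–Schwarz inequality and $\gamma D\le\sqrt{2\rho}$,

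$$
\mathbb Eh(\bar A)\le M\rho+\bigl(2^{-5/2}+2^{-15/2}\bigr)\gamma M\rho^{3/2}\le M\rho+\tfrac15\gamma M\rho^{3/2}.
$$

For large $t$, the expected excess in (5) is therefore at least $\frac12\gamma M\rho^{3/2}$. Comparing with (4) gives

$$
\varepsilon\ge\frac{\gamma\sqrt\rho}8=\frac{\sqrt2\,\rho}{8\sqrt{I_1D}} .
$$

Finally, $I_1=2^{10}s$, $D\le\max\{2\rho,2I_1/M\}$ and $\|\mathbf r\|^2\le27M\rho^2$. The claim follows. ∎

For these ranks, Theorems 2 and 3 determine the best worst-case relative excess from a two-sided sketch of the first unfolding, up to a logarithm. It is of order $\sqrt{r_1/s}$ for $Cr_1\le s\le Nr_1$, and of order $r_1\sqrt N/s$ for larger $s$. The lower bound does not concern other kinds of linear sketches, which can use less storage [10, 13].

## 5 Conclusion

Oversampling the two-sided sketches and deferring the truncation replaces the factor $N$ in the bound of Dong et al. by the quality of the solver for the reduced tensor, up to a term that vanishes as the sketches grow. With an exact solver, one pass gives a $(1+\varepsilon)$-optimal Tucker approximation of the prescribed rank, and the single-mode sketch size is optimal in general up to a logarithm. We have not determined whether that logarithm is needed, or the best dependence on $N$ when all modes are sketched. The constants are not optimized, and no numerical experiments are reported.

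## Appendix

Lemmas 1 and 2 describe the error of one sketch. Lemmas 3 and 4 describe the set of nearly optimal tensors. Lemmas 5 and 6 combine the two descriptions.

**Lemma 1 ([6], Propositions 10.1, 10.2 and A.3).** Let $\Gamma$ be an $a\times b$ standard normal matrix. For fixed matrices $S,T$,

$$
\mathbb E\|S\Gamma T\|_F^2=\|S\|_F^2\|T\|_F^2,\qquad\mathbb E\|S\Gamma T\|_2\le\|S\|_2\|T\|_F+\|S\|_F\|T\|_2 .
$$

If $a\ge2$ and $b\ge2a$, then $\mathbb E\|\Gamma^\dagger\|_F^2=f(a,b)$, and for $t\ge1$,

$$
\mathbb P\Bigl\{\|\Gamma^\dagger\|_2\ge\frac{\mathrm e\sqrt b}{b-a+1}\,t\Bigr\}\le t^{-(b-a+1)} .
$$

The Gaussian Poincaré inequality bounds the variance of $\|S\Gamma T\|_2$ by $\|S\|_2^2\|T\|_2^2$. Using this, and integrating the tail bound, we obtain under the respective hypotheses

$$
\mathbb E\|S\Gamma T\|_2^2\le3\bigl(\|S\|_2^2\|T\|_F^2+\|S\|_F^2\|T\|_2^2\bigr),\qquad\mathbb E\|\Gamma^\dagger\|_2^2\le C/b. \tag{9}
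$$

The next lemma follows the standard arguments of [6, 9, 17].

**Lemma 2.** Run Algorithm 1 with $k\ge4r$ and $l\ge2k+1$, where $r\ge1$. Put

$$
\tau^2=\sum_{i>r}\sigma_i^2(A),\quad R=(I-QQ^\top)A,\quad E=Z-Q^\top A,\quad v=\|(\Psi Q)^\dagger\|_2^2\|R\|_2^2 .
$$

Given $Q$ and $\Psi Q$, the matrix $E$ is centered Gaussian, and $\operatorname{Var}\langle E,D\rangle\le v\|D\|_F^2$ for every $D$. Moreover,

$$
\mathbb E\bigl[\|E\|_F^2\mid Q\bigr]\le\|R\|_F^2,\qquad\mathbb E\|R\|_2^2+\mathbb E\|E\|_2^2\le\frac{C\tau^2}k,\qquad\mathbb Ev\le\frac{C\tau^2}{k^2}.
$$

*Proof.* Let $\varrho=\lfloor k/2\rfloor\ge2$. If $\operatorname{rank}A\le\varrho$, then $R=0$ and $E=0$ almost surely. Otherwise, split the SVD after index $\varrho$ as $A=U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$. Then

$$
\|\Sigma_2\|_F^2\le\tau^2,\qquad\|\Sigma_2\|_2^2\le\frac{\tau^2}{\varrho+1-r}\le\frac{4\tau^2}k .
$$

The matrices $\Omega_i=V_i^\top\Omega$ are independent and standard normal, and

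$$
(AA^\top)^qA\Omega\,\Omega_1^\dagger\Sigma_1^{-2q}=U_1\Sigma_1+U_2F,\qquad F=\Sigma_2^{2q}(\Sigma_2\Omega_2\Omega_1^\dagger)\Sigma_1^{-2q}.
$$

The columns of this matrix lie in the range of $Q$. So $R=(I-QQ^\top)U_2(\Sigma_2V_2^\top-FV_1^\top)$. Since $\|\Sigma_2\|_2\|\Sigma_1^{-1}\|_2\le1$, both the spectral and the Frobenius norm satisfy

$$
\|R\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|^2 .
$$

Now Lemma 1, (9) and $f(\varrho,k)\le2$ give $\mathbb E\|R\|_F^2\le3\tau^2$ and $\mathbb E\|R\|_2^2\le C\tau^2/k$.

Condition on $Q$. The matrix $H=\Psi Q$ is standard normal. It is independent of $\Psi R$ because $Q^\top R=0$. Hence, given $H$, the matrix $E=H^\dagger\Psi R$ has the law of $H^\dagger\Gamma R$ with $\Gamma$ standard normal. This proves the variance bound. Lemma 1 and (9), with $f(k,l)\le1$, give

$$
\begin{aligned}
\mathbb E[\|E\|_F^2\mid Q]&\le\|R\|_F^2,\\
\mathbb E[\|E\|_2^2\mid Q]&\le C\bigl(\|R\|_F^2/l+\|R\|_2^2\bigr),\\
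\mathbb E[v\mid Q]&\le C\|R\|_2^2/l .
\end{aligned}
$$

Taking expectations finishes the proof. ∎

In Lemmas 3–5, fix a tensor $\mathcal B$ and a best approximation $\mathcal T_*\in\mathbb M$. Write $L=L(\mathcal B)$ and $e=e_{\mathcal B}$. The triangle inequality gives

$$
\|\mathcal T-\mathcal T_*\|_F\le2L+\sqrt{e(\mathcal T)}\qquad(\mathcal T\in\mathbb M). \tag{10}
$$

Let $\delta_j=2^{-j}L$ and $\mathbb K_j=\{\mathcal T\in\mathbb M:e(\mathcal T)\le\delta_j^2\}$.

We first show that all members of $\mathbb K_j$ lie near one small tensor product space. The construction uses the singular value shrinkage of Liberty's Frequent Directions algorithm [18], here only as a tool of analysis.

**Lemma 3.** Let $L>0$ and let $J\ge0$ be an integer. There are subspaces $V_{j,n}$ of the mode-$n$ spaces, for $0\le j\le J$, with the following properties.

(i) The numbers $p_j=\sum_nr_n\dim V_{j,n}$ satisfy $\sum_{j=0}^J\delta_j^2p_j\le3\|\mathbf r\|^2L^2$.

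(ii) For each $\mathcal T\in\mathbb K_j$ there is $\mathcal T^\flat\in\mathbb M\cap(V_{j,1}\otimes\dots\otimes V_{j,N})$ with $\|\mathcal T-\mathcal T^\flat\|_F\le3\delta_j$ and $e(\mathcal T^\flat)\le3\delta_j^2$.

*Proof.* Starting from $\mathcal B$, perform one step for each pair $(j,n)$. Take the levels in the order $j=J,J-1,\dots,0$, and within each level take $n=1,\dots,N$.

Suppose step $t$ belongs to $(j,n)$. Put $\lambda_t=\delta_j^2r_n/\|\mathbf r\|^2$. Let $\sigma_i$ and $u_i$ be the singular values and left singular vectors of the mode-$n$ unfolding of the current tensor. Define

$$
S_t=\sum_{\sigma_i^2>\lambda_t}\sqrt{1-\lambda_t/\sigma_i^2}\;u_iu_i^\top,\qquad D_t=(I-S_t^2)^{1/2},\qquad d_t=\operatorname{rank}S_t .
$$

Let $\mathbf S_t$ and $\mathbf D_t$ denote multiplication by these matrices in mode $n$. The step applies $\mathbf S_t$ to the current tensor.

Put $\mathbf F_t=\mathbf D_t\mathbf S_{t-1}\cdots\mathbf S_1$. The mode-$n$ singular values of $\mathbf F_t\mathcal B$ are $\min\{\sigma_i,\sqrt{\lambda_t}\}$. For $\mathcal T\in\mathbb M$, the mode-$n$ rank of $\mathbf F_t\mathcal T$ is at most $r_n$. Hence

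$$
\|\mathbf F_t\mathcal B\|_F^2\ge\lambda_td_t,\qquad\langle\mathbf F_t\mathcal B,\mathbf F_t\mathcal T\rangle\le\sqrt{r_n\lambda_t}\,\|\mathbf F_t\mathcal T\|_F. \tag{11}
$$

Fix $j$, let $t_j$ be the last step of level $j$, and put $\mathbf W=\mathbf S_{t_j}\cdots\mathbf S_1$. This operator is a Kronecker product of contractions $W_1,\dots,W_N$. Let $V_{j,n}$ be the range of $W_n^\top$. Its dimension is at most $d_t$, where $t$ is the step belonging to $(j,n)$.

Since $\mathbf S_t^2+\mathbf D_t^2=\mathbf I$, telescoping gives

$$
\mathbf I=\mathbf W^\top\mathbf W+\sum_{t\le t_j}\mathbf F_t^\top\mathbf F_t. \tag{12}
$$

The numbers $r_n\lambda_t$ for $t\le t_j$ sum to $\beta^2:=\sum_{i=j}^J\delta_i^2\le\frac43\delta_j^2$. For $\mathcal T\in\mathbb M$, put $h=(\sum_{t\le t_j}\|\mathbf F_t\mathcal T\|_F^2)^{1/2}$. By (11), (12) and the Cauchy–Schwarz inequality,

$$
g(\mathcal B,\mathcal T)\le g(\mathbf W\mathcal B,\mathbf W\mathcal T)+2\beta h-h^2. \tag{13}
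$$

Set $\mathcal T^\flat=\mathbf W^\top\mathbf W\mathcal T$, which lies in $\mathbb M\cap\bigotimes_nV_{j,n}$. Since $\|\mathcal T^\flat\|_F\le\|\mathbf W\mathcal T\|_F$, we have $g(\mathbf W\mathcal B,\mathbf W\mathcal T)\le g(\mathcal B,\mathcal T^\flat)$. So (13) yields

$$
e(\mathcal T^\flat)+(h-\beta)^2\le e(\mathcal T)+\beta^2 .
$$

For $\mathcal T\in\mathbb K_j$, the right side is at most $\frac73\delta_j^2$. Hence $e(\mathcal T^\flat)\le3\delta_j^2$ and $h\le3\delta_j$. Because $0\preceq\mathbf I-\mathbf W^\top\mathbf W\preceq\mathbf I$,

$$
\|\mathcal T-\mathcal T^\flat\|_F^2\le\langle\mathcal T,(\mathbf I-\mathbf W^\top\mathbf W)\mathcal T\rangle=h^2 .
$$

This proves (ii).

For (i), take $j=0$ and $\mathcal T=\mathcal T_*$ in (13). This gives $\|\mathcal B\|_F^2-L^2\le\|\mathbf W\mathcal B\|_F^2+\beta^2$. By (11) and (12),

$$
\frac1{\|\mathbf r\|^2}\sum_j\delta_j^2p_j\le\sum_t\lambda_td_t\le\|\mathcal B\|_F^2-\|\mathbf W\mathcal B\|_F^2\le\tfrac73L^2 .\qquad∎
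$$

The next lemma shows that a nearly optimal tensor is almost determined by its factor subspaces. The bound does not involve $\|\mathcal B\|_F$.

**Lemma 4.** Let $U_n$ and $U_n'$ be subspaces of equal dimension at most $r_n$, with orthogonal projectors $P_n$ and $P_n'$. Suppose that $\kappa=(\sum_n\|P_n-P_n'\|_2^2)^{1/2}\le\frac12$. Then all $\mathcal T\in\bigotimes_nU_n$ and $\mathcal T'\in\bigotimes_nU_n'$ satisfy

$$
\|\mathcal T-\mathcal T'\|_F\le8\kappa L+\sqrt{2e(\mathcal T)+2e(\mathcal T')}.
$$

*Proof.* For $x\in U_n'$ we have $\|(I-P_n)x\|\le\|P_n-P_n'\|_2\|x\|$, and so $\|P_nx\|^2\ge\frac34\|x\|^2$. Hence $U_n'$ is the graph of a linear map $K_n:U_n\to U_n^\perp$, and

$$
\theta^2:=\sum_n\|K_n\|_2^2\le\tfrac43\kappa^2\le\tfrac13 .
$$

For $S\subseteq\{1,\dots,N\}$, let $\mathbf K_S$ act on $\bigotimes_nU_n$ by applying $K_n$ in the modes $n\in S$. The ranges of the $\mathbf K_S$ are mutually orthogonal.

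Put $\mathcal H=\mathcal T'\times_1P_1\cdots\times_NP_N$ and $\mathcal D=\mathcal H-\mathcal T$. Then $\mathcal T'=\sum_S\mathbf K_S\mathcal H$. With $\Delta=\|\mathcal T-\mathcal T'\|_F$, we obtain

$$
\Delta^2=\|\mathcal D\|_F^2+a^2,\qquad a^2:=\sum_{S\ne\emptyset}\|\mathbf K_S\mathcal H\|_F^2 .
$$

We compare the midpoint $\mathcal Y=\frac12(\mathcal T+\mathcal T')$ with

$$
\mathcal Y'=\sum_S2^{-|S|}\mathbf K_S\bigl(\mathcal H-\tfrac12\mathcal D\bigr).
$$

The tensor $\mathcal Y'$ is obtained from $\mathcal H-\frac12\mathcal D$ by applying $I+\frac12K_n$ in every mode, so it belongs to $\mathbb M$. Subtracting gives

$$
\mathcal Y-\mathcal Y'=\sum_{|S|\ge2}\bigl(\tfrac12-2^{-|S|}\bigr)\mathbf K_S\mathcal H+\sum_{S\ne\emptyset}2^{-|S|-1}\mathbf K_S\mathcal D .
$$

Removing one element from each $S$ shows that $\sum_{|S|\ge2}\|\mathbf K_S\mathcal H\|_F^2\le\theta^2a^2$. So the first sum has norm at most $\theta a/2$. The squared norm of the second sum is at most

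$$
\tfrac14\Bigl(\prod_n\bigl(1+\tfrac14\|K_n\|_2^2\bigr)-1\Bigr)\|\mathcal D\|_F^2\le\tfrac14\theta^2\|\mathcal D\|_F^2 .
$$

Thus $\|\mathcal Y-\mathcal Y'\|_F\le\theta\Delta/\sqrt2\le\kappa\Delta$.

Since $\|\mathcal B-\mathcal Y'\|_F\ge L$, it follows that $\|\mathcal B-\mathcal Y\|_F^2\ge L^2-2\kappa L\Delta$. On the other hand, the parallelogram law gives

$$
\|\mathcal B-\mathcal Y\|_F^2=L^2+\tfrac12\bigl(e(\mathcal T)+e(\mathcal T')\bigr)-\tfrac14\Delta^2 .
$$

Therefore $\Delta^2\le8\kappa L\Delta+2e(\mathcal T)+2e(\mathcal T')$, which implies the claim. ∎

We now apply Dudley's chaining method [19] along the decreasing sets $\mathbb K_j$.

**Lemma 5.** Let $\mathcal E$ be a centered Gaussian tensor with $\operatorname{Var}\langle\mathcal E,\mathcal D\rangle\le v\|\mathcal D\|_F^2$ for all $\mathcal D$. Let $w\ge0$ be a random variable such that $\langle\mathcal E,\mathcal T-\mathcal T'\rangle\le w\|\mathcal T-\mathcal T'\|_F$ for all $\mathcal T,\mathcal T'\in\mathbb M$. For each integer $J\ge0$, there is a random variable $\xi\ge0$ with

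$$
\mathbb E\xi\le C\sqrt v\,\|\mathbf r\|L\,(J+1+\log N)
$$

such that, simultaneously for all $\mathcal T\in\mathbb M$,

$$
\langle\mathcal E,\mathcal T-\mathcal T_*\rangle\le28w\bigl(\sqrt{e(\mathcal T)}+2^{-J}L\bigr)+\xi. \tag{14}
$$

*Proof.* If $e(\mathcal T)\ge L^2$, then (14) follows from (10). So assume $L>0$ and consider $\mathcal T\in\mathbb K_0$.

We first partition each $\mathbb K_j$. For $\mathcal T\in\mathbb K_j$, take $\mathcal T^\flat$ from Lemma 3. Choose subspaces $U_n\subseteq V_{j,n}$ of dimension $\min\{r_n,\dim V_{j,n}\}$ with $\mathcal T^\flat\in\bigotimes_nU_n$. In fixed orthonormal coordinates of $V_{j,n}$, an orthonormal basis of $U_n$ is a matrix of spectral norm at most one with at most $r_n\dim V_{j,n}$ entries.

By the usual volume estimate, the unit ball of a $p$-dimensional normed space can be partitioned into at most $(1+4/\eta)^p$ sets of diameter at most $\eta$. Apply this in each mode with $\eta=2^{-j}/(4\sqrt N)$. Place two members of $\mathbb K_j$ in the same cell if their basis matrices lie in the same set in every mode.

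Within a cell, $\|P_n-P_n'\|_2\le2\eta$, so $\kappa\le2^{-j-1}$. By Lemma 4, the corresponding tensors $\mathcal T^\flat$ are within $(4+\sqrt{12})\delta_j\le8\delta_j$ of each other. Each cell therefore has diameter at most $14\delta_j$. The number $\nu_j$ of cells satisfies

$$
\log\nu_j\le\Lambda p_j,\qquad\Lambda=\log\bigl(1+16\sqrt N\,2^J\bigr).
$$

Choose one representative in each cell, and let $\pi_j\mathcal T$ be the representative of $\mathcal T\in\mathbb K_j$. Put $\pi_{-1}\mathcal T=\mathcal T_*$, $\nu_{-1}=1$ and $p_{-1}=0$. As $\mathcal T$ ranges over $\mathbb K_j$, the difference $\pi_j\mathcal T-\pi_{j-1}\mathcal T$ takes at most $\nu_j\nu_{j-1}$ values. Each has norm at most $42\delta_j$; for $j=0$ this follows from (10).

Let $\xi_j$ be the maximum of zero and the inner products of these differences with $\mathcal E$. The standard bound for a maximum of Gaussian variables gives

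$$
\mathbb E\xi_j\le42\delta_j\sqrt{2v\log(1+\nu_j\nu_{j-1})}.
$$

Put $\xi=\sum_{j=0}^J\xi_j$. By the Cauchy–Schwarz inequality and Lemma 3(i),

$$
\mathbb E\xi\le C\sqrt{v(J+1)}\Bigl(\sum_{j=0}^J\delta_j^2\bigl(1+\Lambda p_j+\Lambda p_{j-1}\bigr)\Bigr)^{1/2}\le C\sqrt{v(J+1)\Lambda}\;\|\mathbf r\|L .
$$

This gives the stated bound on $\mathbb E\xi$.

For $\mathcal T\in\mathbb K_0$, let $j\le J$ be the largest index with $\mathcal T\in\mathbb K_j$. Then $\delta_j\le\max\{\delta_J,2\sqrt{e(\mathcal T)}\}$, and

$$
\mathcal T-\mathcal T_*=(\mathcal T-\pi_j\mathcal T)+\sum_{i=0}^j(\pi_i\mathcal T-\pi_{i-1}\mathcal T).
$$

The inner product of this tensor with $\mathcal E$ is at most $14w\delta_j+\xi$, which proves (14). ∎

The last lemma transfers near-optimality back through one sketch. It holds for all candidates at once, so the candidate may depend on this sketch and on later ones. We use the elementary inequality

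$$
\sqrt{(a+y)^2+b}\le a+\sqrt{y^2+b}\qquad(a,b,y\ge0). \tag{15}
$$

**Lemma 6.** Fix a tensor $\mathcal G$ and put $L=L(\mathcal G)$. Apply Algorithm 1 to $G_{(n)}$ with $k_n\ge4r_n$ and $l_n\ge2k_n+1$, and let $\mathcal G^+$ have mode-$n$ unfolding $Z$. There are random variables $a,b\ge0$ such that

$$
\sqrt{e_{\mathcal G}(\mathcal T\times_nQ)}\le a+\sqrt{e_{\mathcal G^+}(\mathcal T)+b}\qquad\text{for all }\mathcal T\in\mathbb M, \tag{16}
$$

and

$$
\mathbb Ea^2\le C\frac{r_n}{k_n}L^2,\qquad\mathbb Eb\le C\varepsilon_nL^2,\qquad\mathbb EL(\mathcal G^+)^2\le\Bigl(1+C\frac{r_n}{k_n}\Bigr)L^2 .
$$

*Proof.* Use the notation of Lemma 2 with $A=G_{(n)}$ and $r=r_n$, so that $\tau\le L$. Let $\mathcal B=\mathcal G\times_nQ^\top$ and $\mathcal E=\mathcal G^+-\mathcal B$. Then $E$ is the mode-$n$ unfolding of $\mathcal E$, and $L(\mathcal B)\le L$.

Let the columns of $V$ be an orthonormal basis of the row space of the mode-$n$ unfolding of a best approximation to $\mathcal G$. The matrix $Q^\top AVV^\top$ is the unfolding of a mode-$n$ product of that approximation, so it represents a member of $\mathbb M$. Hence

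$$
\begin{aligned}
\|R\|_F^2+L(\mathcal B)^2&\le\|A-QQ^\top AVV^\top\|_F^2\\
&=\|A(I-VV^\top)\|_F^2+\|RV\|_F^2\le L^2+r_n\|R\|_2^2 .
\end{aligned} \tag{17}
$$

Let $\mathcal T_*$ be a best approximation to $\mathcal B$. By Lemma 2,

$$
\mathbb E[L(\mathcal G^+)^2\mid Q]\le\mathbb E[\|\mathcal B-\mathcal T_*+\mathcal E\|_F^2\mid Q]\le L(\mathcal B)^2+\|R\|_F^2 .
$$

Together with (17) and the bound on $\mathbb E\|R\|_2^2$, this proves the bound on $\mathbb EL(\mathcal G^+)^2$.

Since $\|\mathcal G-\mathcal T\times_nQ\|_F^2=\|R\|_F^2+\|\mathcal B-\mathcal T\|_F^2$, inequality (17) also gives

$$
e_{\mathcal G}(\mathcal T\times_nQ)\le e_{\mathcal B}(\mathcal T)+r_n\|R\|_2^2. \tag{18}
$$

Expanding $\|\mathcal G^+-\mathcal T\|_F^2-\|\mathcal G^+-\mathcal T_*\|_F^2\le e_{\mathcal G^+}(\mathcal T)$ gives

$$
e_{\mathcal B}(\mathcal T)\le e_{\mathcal G^+}(\mathcal T)+2\langle\mathcal E,\mathcal T-\mathcal T_*\rangle. \tag{19}
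$$

A difference of two members of $\mathbb M$ has mode-$n$ rank at most $2r_n$. So $w=\sqrt{2r_n}\|E\|_2$ satisfies the hypothesis of Lemma 5, and $\mathbb Ew^2\le Cr_nL^2/k_n$. Put $a=56w$. We obtain

$$
2\langle\mathcal E,\mathcal T-\mathcal T_*\rangle\le a\sqrt{e_{\mathcal B}(\mathcal T)}+b'\qquad(\mathcal T\in\mathbb M) \tag{20}
$$

in two ways.

First, by (10) we may take $b'=4wL$. Then $\mathbb Eb'\le C\sqrt{r_n/k_n}\,L^2$.

Second, apply Lemma 5 conditionally on $Q$ and $\Psi Q$, with $J$ the least nonnegative integer such that $4^J\ge k_n/\|\mathbf r\|$. We may take $b'=56w2^{-J}L+2\xi$. Since $\mathbb E\sqrt v\le CL/k_n$,

$$
\mathbb Eb'\le CL^2\Bigl(\frac{\sqrt{r_n\|\mathbf r\|}}{k_n}+\frac{\|\mathbf r\|}{k_n}(J+1+\log N)\Bigr)\le CL^2\frac{\|\mathbf r\|}{k_n}\log\Bigl(N+\frac{k_n}{\|\mathbf r\|}\Bigr).
$$

Use the choice that corresponds to the minimum defining $\varepsilon_n$. From (19) and (20),

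$$
\sqrt{e_{\mathcal B}(\mathcal T)}\le a+\sqrt{e_{\mathcal G^+}(\mathcal T)+b'} .
$$

Now (15) and (18) give (16) with $b=b'+r_n\|R\|_2^2$. Finally, $r_n/k_n\le C\varepsilon_n$, so $\mathbb Eb\le C\varepsilon_nL^2$. ∎

**Proof of Theorem 2.** The hypothesis $\mu\le\frac12$ gives $k_n\ge4r_n$. Apply Lemma 6 at step $n$, conditionally on the earlier steps, to obtain $a_n$ and $b_n$. For a mode left unchanged, take $a_n=b_n=0$.

Write $L=L(\mathcal X)$. Since $\sum_{n\le m}r_n/k_n\le\mu^2\le\frac14$,

$$
\mathbb EL(\mathcal G_n)^2\le\exp(C\mu^2)L^2\le(1+C\mu^2)L^2\qquad(0\le n\le m).
$$

Consequently $\mathbb Ea_n^2\le C(r_n/k_n)L^2$ and $\mathbb Eb_n\le C\varepsilon_nL^2$.

Let $\mathcal T_m$ be the output of the solver and let $\mathcal T_{n-1}=\mathcal T_n\times_nQ_n$, so that $\mathcal T_0=\hat{\mathcal X}$. Put $x_n=\sqrt{e_{\mathcal G_n}(\mathcal T_n)}$. Then $x_m^2\le(\alpha-1)L(\mathcal G_m)^2$, and (16) gives $x_{n-1}\le a_n+\sqrt{x_n^2+b_n}$. By (15) and backward induction,

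$$
x_0\le\sum_{n=1}^ma_n+\Bigl(x_m^2+\sum_{n=1}^mb_n\Bigr)^{1/2}.
$$

With $\bar\varepsilon=\sum_{n\le m}\varepsilon_n$, Minkowski's inequality yields

$$
(\mathbb Ex_0^2)^{1/2}\le C\mu L+\bigl((\alpha-1)(1+C\mu^2)+C\bar\varepsilon\bigr)^{1/2}L .
$$

Squaring and using $2\mu\sqrt{\bar\varepsilon}\le\mu^2+\bar\varepsilon$, we get

$$
\mathbb Ex_0^2\le\Bigl[\alpha-1+C\bigl(\bar\varepsilon+\alpha\mu^2+\mu\sqrt{\alpha-1}\bigr)\Bigr]L^2 .
$$

Since $\|\mathcal X-\hat{\mathcal X}\|_F^2=L^2+x_0^2$, this is (3). ∎
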